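# Optimal Sample Complexity and a Doubly Exponential Barrier for RL with Temporal Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many calls to a generative model are needed to learn an $\varepsilon$-optimal policy for mean-payoff, $\omega$-regular and linear temporal logic (LTL) objectives, assuming only that nonzero transition probabilities are at least $p$. With $S$ states, $A$ actions and an objective given by a deterministic automaton with $Q$ states, the minimax sample complexity is $S^3Q^2A/(p\varepsilon^2)$ up to one logarithmic factor. For an LTL formula $\varphi$, we prove that $2^{2^{\Omega(|\varphi|)}}$ samples can be necessary, even with $O(|\varphi|)$ states, $p=1/3$ and a single unknown probability. The doubly exponential cost of translating formulas into automata is therefore statistical as well as computational. In contrast, $\widetilde O(S^24^{|\varphi|}/(p\varepsilon^2))$ samples suffice to estimate the probability that a Markov chain satisfies $\varphi$, and exponential dependence on $|\varphi|$ is necessary. The same analysis gives an oracle inequality: a learner that penalizes memory competes with every finite-memory policy at a cost that is quadratic in its memory size and singly exponential in $|\varphi|$.

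## 1 Introduction

Many goals in reinforcement learning (RL) concern the whole infinite run of a system. Examples are earning a high long-run average reward, eventually reaching a target, and answering every request while staying safe. The latter goals are usually written as automata or LTL formulas. Such objectives are not PAC learnable in arbitrary Markov decision processes (MDPs), because a transition too rare to be observed can decide the outcome (Yang et al., 2022; Alur et al., 2022).

One remedy is to bound a time scale, such as a mixing time or a bias span. Another, common in verification (Brázdil et al., 2014), is to assume that every nonzero transition probability is at least $p$. This assumption is local, and it permits time scales as long as $p^{-\Omega(S)}$.

The sample complexity under the second assumption has remained undetermined. Perturbation theory gives an upper bound polynomial in $S$, $1/p$ and the size $Q$ of a deterministic automaton for the objective, but we know of no matching lower bound. The gap is widest for LTL, where $Q$ can be doubly exponential in the length of the formula. It is not evident that this should cost samples: the learner knows the formula, and there are at most $S^2A$ unknown parameters however long the formula is.

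We settle the question for both automata and formulas.

- For automata, the minimax complexity is $\widetilde\Theta(S^3Q^2A/(p\varepsilon^2))$. The case $Q=1$ covers average reward in general multichain MDPs.
- For LTL, the worst-case dependence on the formula is $2^{2^{\Theta(|\varphi|)}}$.
- For evaluating a Markov chain, the corresponding answers are $\widetilde\Theta(S^2Q^2/(p\varepsilon^2))$ and $2^{\Theta(|\varphi|)}$.
- The second exponential arises only when good policies need doubly exponential memory. A single algorithm adapts to the memory that is needed.

### 1.1 Related Work

Learning from trajectories with a known bound $p$ is studied by Brázdil et al. (2014), Křetínský et al. (2018), Ashok et al. (2019) and Agarwal et al. (2022). More recently, Palasamudram et al. (2026) prove asymptotic optimality for reachability. Akshay et al. (2026) learn certificates of almost-sure reachability, with a sample bound that is exponential in $S$ in the worst case.

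Another line of work gives bounds polynomial in a hitting, mixing or recurrence time, or in a bias span (Voloshin et al., 2022; Perez et al., 2024; Svoboda et al., 2024; Zurek and Chen, 2024). Such parameters can be exponential in $S$ under our assumption.

The best general upper bound that we know follows from the robustness theorems of Solan (2003) and Chatterjee (2012). They show that it suffices to estimate each transition probability to accuracy of order $p\varepsilon/(SQ)$. Křetínský et al. (2018) combine this fact with Hoeffding's inequality. With a generative model, that argument gives the second column of Table 1. Our Theorem 1 is a small refinement of it. Our main contributions are the lower bounds and the results that bypass the automaton.

For Markov chains, Daca et al. (2016) and Bazille et al. (2020) show that no finite sample is accurate for all LTL formulas at once. The former also give a positive result for automata of bounded size. Cheng and Weare (2024) bound the asymptotic relative variance of plug-in estimates of hitting probabilities.

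| Task | Via earlier robustness bounds | Our upper bound | Our lower bound |
|---|---|---|---|
| Policy, automaton | $\frac{S^3Q^2A}{p^2\varepsilon^2}$ | $\frac{S^3Q^2A}{p\varepsilon^2}$ | $\frac{S^3Q^2A}{p\varepsilon^2}$ |
| Policy, LTL | $\frac{S^3A}{p^2\varepsilon^2}2^{2^{O(m)}}$ | $\frac{S^3A}{p\varepsilon^2}\min\{2^{2^{O(m)}},K^24^m\}$ | $2^{2^{\Omega(m)}}/\varepsilon^2$ |
| Chain, automaton | $\frac{S^3Q^2}{p^2\varepsilon^2}$ | $\frac{S^2Q^2}{p\varepsilon^2}$ | $\frac{S^2Q^2}{p\varepsilon^2}$ |
| Chain, LTL | $\frac{S^3}{p^2\varepsilon^2}2^{2^{O(m)}}$ | $\frac{S^24^m}{p\varepsilon^2}$ | $2^{\Omega(m)}/\varepsilon^2$ |

**Table 1.** Total number of samples, up to constants and logarithms. Here $m$ is the formula length and $K$ is the memory size of an optimal policy, which the learner need not know. The LTL lower bounds use $S=O(m)$ and $p=1/3$.

Our separation between chains and MDPs parallels the theorem of Courcoubetis and Yannakakis (1995) that qualitative LTL verification is PSPACE-complete for chains and 2EXPTIME-complete for MDPs. It does not follow from that theorem. Qualitative questions depend only on the support of the transition kernel, which $\widetilde O(SA/p)$ samples reveal.

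## 2 Problem Setup

An MDP has $S$ states, $A$ actions, an initial state $s_0$ and an unknown transition kernel $P$. We write $p_{\min}$ for the smallest nonzero entry of $P$ and make no connectivity assumption. A Markov chain is an MDP with $A=1$.

Policies may be randomized and history-dependent. A *controller with memory $K$* is a deterministic policy with $K$ memory states. It chooses actions from the current state and memory, and updates its memory upon seeing the next state.

**Automaton objectives.** A *monitor* is a deterministic automaton with $Q$ states, an initial state $q_0$ and an update rule $q_{t+1}=\Delta(q_t,s_{t+1})$. It carries one of two kinds of objective.

- *Mean payoff.* Given rewards $r(s,q,a)\in[0,1]$, the value of a policy is $J(\pi)=\liminf_{T}\frac1T\mathbb E^\pi\sum_{t<T}r(s_t,q_t,a_t)$.
- *Parity.* Given an integer priority for each pair $(s,q)$, the value $J(\pi)$ is the probability that the least priority seen infinitely often is even.

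Parity monitors express all $\omega$-regular properties. A controller is *positional* if its memory is the monitor. For both kinds of objective, some positional controller attains $J^\star=\sup_\pi J(\pi)$ (Puterman, 1994; Chatterjee et al., 2004).

**LTL objectives.** States carry known atomic propositions. Formulas are built from these using Boolean connectives and two temporal operators. The formula $\mathsf X\psi$ says that $\psi$ holds at the next step. The formula $\psi\,\mathsf U\,\chi$ says that $\chi$ holds now or later, and that $\psi$ holds at every step before then. The length $|\varphi|$ is the size of the syntax tree, and $J(\pi)$ is the probability that the run satisfies $\varphi$. Every formula has a parity monitor with $2^{2^{O(|\varphi|)}}$ states (Vardi and Wolper, 1994; Piterman, 2007).

**Learning.** The objective is known. A query $(s,a)$ returns an independent draw from $P(\cdot\mid s,a)$. A learner with *budget* $T$ makes at most $T$ adaptively chosen queries. It is *$(\varepsilon,\delta)$-correct* on a class of MDPs if, on each of them, it returns a policy with $J(\widehat\pi)\ge J^\star-\varepsilon$ with probability at least $1-\delta$. An estimator for Markov chains is $(\varepsilon,\delta)$-correct if it returns $J$ to within $\varepsilon$ with that probability.

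Queries can simulate trajectories, so our lower bounds also apply to learning from trajectories.

## 3 Main Results

Our algorithms draw $n$ samples from each state-action pair and form the empirical kernel $\widehat P$. We write $\widehat J$ for values under $\widehat P$ and set $\iota=\log(4S^2A/\delta)$. The algorithms do not take $p_{\min}$ as an input. A lower bound on it is used only to choose $n$ for a target accuracy.

### 3.1 Automaton Objectives

> **Algorithm 1: Plug-in planning**
> 1. Form $\widehat P$ from $n$ samples per state-action pair.
> 2. Return a positional controller $\widehat\pi$ that maximizes $\widehat J$.

**Theorem 1.** *If $n\ge12\iota/p_{\min}$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
$$J(\widehat\pi)\ \ge\ \exp\Big(-12SQ\sqrt{\frac{\iota}{np_{\min}}}\Big)\,J^\star .$$

Thus $O(S^3Q^2A\iota/(p\varepsilon^2))$ samples suffice when $p_{\min}\ge p$. This dependence is optimal in all five parameters simultaneously.

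**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $S\ge3$, $A\ge2$, $Q\ge1$, $0<p\le1/4$ and $\varepsilon,\delta\in(0,c]$. There are a monitor with at most $Q$ states, whose objective can be of either kind, and a class of MDPs with $S$ states, $A$ actions, a common support and $p_{\min}\ge p$, on which every $(\varepsilon,\delta)$-correct learner has budget at least*
$$c\,\frac{S^3Q^2A}{p\varepsilon^2}.$$

The learner in Theorem 2 may output any history-dependent policy, including one that keeps learning while it runs.

### 3.2 LTL Objectives

Applied to a formula, Theorem 1 gives a doubly exponential bound. No other representation of the formula avoids this cost.

**Theorem 3.** *For every $m\ge2$ there is an LTL formula $\varphi_m$ of length $O(m)$ with the following property. For $\varepsilon\in(0,1/12]$ and $\delta\in(0,1/4)$, there are two MDPs with $O(m)$ states, two actions and $p_{\min}\ge1/3$, differing only in the bias of one coin, on which every $(\varepsilon,\delta)$-correct learner has budget at least*
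$$\frac{2^{2^{m+1}}}{720\,\varepsilon^2}\log\frac1{4\delta}.$$
*Each of the two MDPs has an optimal controller with memory at most $2^m2^{2^m}$.*

### 3.3 Evaluating a Markov Chain

Without a controller, one exponential disappears. The reason is the following structural fact.

**Lemma 4.** *Consider a labelled Markov chain with a given initial state, and an LTL formula $\varphi$. Fix a state $x$, the support of its row, and all other rows. As a function of the row of $x$, the probability of $\varphi$ is a ratio of two polynomials with nonnegative coefficients and degree at most $2^{|\varphi|}$.*

The signs of the coefficients matter. A bounded rational function of low degree can be arbitrarily steep. With nonnegative coefficients, the degree controls how much relative errors are amplified.

**Theorem 5.** *Let $A=1$.*

*(a) Let $D=Q$ for an automaton objective and $D=2^{|\varphi|}$ for an LTL objective. If $n\ge12SD^2\iota/p_{\min}$, then with probability at least $1-\delta$,*
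$$e^{-\beta}J\le\widehat J\le e^{\beta}J,\qquad \beta=5D\sqrt{\frac{S\iota}{np_{\min}}}.$$

*(b) For $S,Q,p,\varepsilon,\delta$ as in Theorem 2, there are an automaton objective and two chains with these parameters on which every $(\varepsilon,\delta)$-correct estimator has budget $\Omega\big(S^2Q^2\log(1/\delta)/(p\varepsilon^2)\big)$.*

*(c) For $m,\varepsilon,\delta$ as in Theorem 3, there are a formula of length $O(m)$ and two chains with $O(m)$ states and $p_{\min}\ge1/3$ on which every $(\varepsilon,\delta)$-correct estimator has budget at least $4^m\log(1/(4\delta))/(720\varepsilon^2)$.*

### 3.4 Memory Penalization and an Oracle Inequality

A controller turns an MDP into a Markov chain, so Lemma 4 bounds the statistical error of every controller in terms of its memory. Fix a formula $\varphi$ and a parity monitor for it with $Q$ states. For a controller $\pi$ with memory $K$, define
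$$D(\pi)=\begin{cases}Q&\text{if $\pi$ is positional,}\\ K2^{|\varphi|}&\text{otherwise.}\end{cases}$$

We select a controller by maximizing a penalized lower bound on its value. This is a form of structural risk minimization. Zurek and Chen (2025) use the same technique, with a span penalty, to prove an oracle inequality for average-reward RL.

> **Algorithm 2: Memory penalization**
> 1. Form $\widehat P$, and let $\widehat p$ be its smallest nonzero entry.
> 2. For every controller $\pi$ with memory at most $Q$, compute $\widehat L(\pi)=\exp\big(-8SD(\pi)\sqrt{\iota/(n\widehat p)}\big)\,\widehat J(\pi)$.
> 3. Return a maximizer $\widehat\pi$ and the certificate $\widehat L(\widehat\pi)$.

**Theorem 6.** *If $n\ge12\iota/p_{\min}$, then with probability at least $1-\delta$ the output of Algorithm 2 satisfies*
$$J(\widehat\pi)\ \ge\ \widehat L(\widehat\pi)\ \ge\ \sup_{\text{controllers }\pi}\ \exp\Big(-18SD(\pi)\sqrt{\frac{\iota}{np_{\min}}}\Big)J(\pi).$$

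Choosing an optimal positional controller in the supremum recovers Theorem 1 up to a constant. For every $K$, the algorithm also comes within $\varepsilon$ of the best controller with memory $K$ after $O(S^3AK^24^{|\varphi|}\iota/(p_{\min}\varepsilon^2))$ samples, without being told $K$.

The lower bound of Theorem 3 is of order $K^24^{-m}$ for $K=2^m2^{2^m}$. Hence the exponent of $K$ cannot be lowered while the dependence on $|\varphi|$ remains singly exponential. Algorithm 2 is an exhaustive search, and we make no claim about its running time.

## 4 Proof Sketches

Complete proofs are in the appendices.

### 4.1 Proof sketch for Theorems 1 and 2

By the Markov chain tree theorem, the value of a positional controller is a ratio of polynomials with nonnegative coefficients and degree at most $SQ$. Each entry of $\widehat P$ has relative error about $1/\sqrt{np}$, so the value has relative error about $SQ/\sqrt{np}$.

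For the lower bound, the MDP is a lazy walk on a cycle. The monitor unrolls it into a gambler's ruin problem of length $L\asymp SQ$. In each state, every action but one creates a relative bias of order $\varepsilon/L$ toward ruin. Finding the right action takes order $AL^2/(p\varepsilon^2)$ samples, and it must be found in a constant fraction of the states. The walk ends too soon for the output policy to learn these actions itself.

### 4.2 Proof sketch for Theorem 3

Let $N=2^{2^m}$. We build a race between $N$ consecutive successes of a coin with bias $\theta$ and $N$ consecutive successes of a fair coin. The odds are $(2\theta)^N$, so the learner must find $\theta$ to accuracy about $1/N$.

The MDP is too small to count to $N$. We therefore make the policy write out a counter with $2^m$ bits, and let the formula audit one bit position, drawn at random afterwards. A false count may be caught with probability only $2^{-m}$. We make each round settle the race with an even smaller probability, so that cheating never improves the odds.

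### 4.3 Proof sketch for Lemma 4 and Theorems 5 and 6

The truth values of all subformulas at time $t$ are determined by the current state and their truth values at time $t+1$. Each excursion from a state $x$ therefore acts, backwards in time, as a random map on at most $2^{|\varphi|}$ truth vectors. The law of this map is linear in the row of $x$, and the law of the truth vector at $x$ is stationary under it. The tree theorem for this small backward chain gives Lemma 4.

Changing the rows one at a time gives a bound that holds for all controllers at once, which yields Theorem 6. For a single chain, the first-order errors of different rows form a martingale. They add up like $\sqrt S$ instead of $S$, which yields Theorem 5(a).

## 5 Conclusion

A lower bound on transition probabilities suffices to learn long-run objectives at the rate $S^3Q^2A/(p\varepsilon^2)$, and this rate is optimal up to one logarithm. For LTL, learning a policy costs one more exponential than evaluating a chain, and the memory of the policy accounts for the difference.

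We have not determined the constants in the exponents for LTL. Theorem 2 also concerns finding a policy, and it leaves open whether the optimal value alone can be estimated with a smaller power of $S$.

## Appendix A: Notation, Standard Tools and Guide to the Appendices

For nonnegative numbers, $x\approx_\eta y$ means $e^{-\eta}y\le x\le e^\eta y$. For kernels the relation is entrywise, so it implies equal supports. We use three standard results.

**Tree theorem** (Leighton and Rivest, 1986; Anantharam and Tsoucas, 1989). Let $P$ be a finite stochastic matrix with Cesàro limit $P^\infty$. A *forest* is an acyclic set of edges in the support of $P$ in which every state has exactly one outgoing edge, except for one root in each recurrent class, which has none. Its weight is the product of its transition probabilities. Then $P^\infty(x,y)$ is the total weight of forests in which the path from $x$ ends at $y$, divided by the total weight of all forests.

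**Freedman's inequality** (Freedman, 1975). Suppose martingale differences are bounded in absolute value by $b$, and their conditional variances sum to at most $V$. With probability at least $1-2e^{-\iota}$, their sum is at most $\sqrt{2V\iota}+2b\iota/3$ in absolute value.

**Two-point bound** (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). Suppose every row of one MDP has Kullback–Leibler (KL) divergence at most $k$ from the corresponding row of another. A procedure that identifies each of the two with probability at least $1-\delta$ has budget at least $k^{-1}\log(1/(4\delta))$.

Appendix B proves Lemma 4 and the upper bounds. Appendix C proves the lower bounds.

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Lemma 4

We begin with the automaton case, which is the argument behind the perturbation bounds of O'Cinneide (1993) and Solan (2003).

**Lemma 7.** *Fix an automaton objective, a positional controller $\pi$ and a support. There are polynomials $f$ and $g\neq0$ with nonnegative coefficients such that $J(\pi)=f(P)/g(P)$ for every kernel $P$ with that support. For each state $s$, both have degree at most $Q$ in the entries $P(\cdot\mid s,\cdot)$. In particular, whether $J(\pi)>0$ depends only on the support.*

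*Proof.* Under $\pi$, the pair $(s_t,q_t)$ is a Markov chain $P_\pi$. The nonzero entries of its row $(s,q)$ are those of $P(\cdot\mid s,\pi(s,q))$. We have
$$J(\pi)=\sum_yP_\pi^\infty\big((s_0,q_0),y\big)\,c(y).$$
For mean payoff, $c(y)$ is the reward at $y$. For parity, $c(y)$ indicates that $y$ lies in a recurrent class whose least priority is even. In both cases $c\ge0$, and $c$ is the same for all kernels with the given support.

Now apply the tree theorem. A forest uses at most one entry from each row of $P_\pi$, and $Q$ of these rows belong to each state $s$. ∎

The backward recursion in the next proof is the classical LTL tableau. Couvreur et al. (2003) use it to verify Markov chains with known transition probabilities.

*Proof of Lemma 4.* Write $(X_t)$ for the chain. Let $Y_t$ be the vector of truth values at time $t$ of all subformulas of $\varphi$. It lies in a set $\mathcal Y$ of size at most $2^{|\varphi|}$.

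Since $\psi\,\mathsf U\,\chi$ is equivalent to $\chi\vee(\psi\wedge\mathsf X(\psi\,\mathsf U\,\chi))$, induction on subformulas shows that $Y_t$ is a fixed function of $X_t$ and $Y_{t+1}$. Hence the path $X_0,\dots,X_{k-1}$ determines a map $F_k:\mathcal Y\to\mathcal Y$ with $Y_0=F_k(Y_k)$.

*Step 1: a backward chain.* Start the chain at $x$, and let $\tau\ge1$ be its first return time. Define $z(y)=\Pr_x[Y_0=y]$ and
$$R(y',y)=\Pr\nolimits_x[\tau<\infty,\ F_\tau(y')=y]+\Pr\nolimits_x[\tau=\infty,\ Y_0=y].$$
The matrix $R$ is stochastic, and the strong Markov property gives $zR=z$.

Before time $\tau$, the row of $x$ is used only for the first step. Conditioning on that step shows that each entry of $R$ is a linear function of the row of $x$, with nonnegative coefficients that do not depend on this row. In particular, the support of $R$ is fixed.

*Step 2: the support $C$ of $z$ is a single recurrent class of $R$.* Since $z$ is stationary, $C$ is a union of recurrent classes.

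If $x$ is transient, some $y$ satisfies $\Pr_x[\tau=\infty,Y_0=y]>0$. Then $R(y',y)>0$ for every $y'$, so $R$ has only one recurrent class.

If $x$ is recurrent, let $0=\tau_0<\tau_1<\cdots$ be the visits to $x$. The excursions between them are independent and identically distributed. Each $Y_{\tau_k}$ has law $z$ and is a function of the excursions after $\tau_k$. Almost surely $R(Y_{\tau_{k+1}},Y_{\tau_k})>0$ for all $k$, so all the $Y_{\tau_k}$ lie in the same recurrent class. This class is therefore a tail function of the excursions. By Kolmogorov's zero–one law, it is almost surely constant.

*Step 3: $C$ does not vary with the row.* The event $Y_0=y$ is expressed by an LTL formula, and so by a parity monitor. By Lemma 7, whether it has positive probability depends only on the support of the chain.

*Step 4: conclusion.* By Step 2, $z$ is the stationary distribution of the irreducible restriction of $R$ to $C$. By Steps 1 and 3 and the tree theorem, $z(y)=f_y/g$ for $y\in C$. Here $f_y$ and $g$ are polynomials in the row of $x$ with nonnegative coefficients and degree $|C|-1$.

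For an arbitrary initial state, split the run at its first visit to $x$. The probability of $\varphi$ is then $c_0+\sum_{y\in C}c_yz(y)$. Here $c_0$ is the probability of satisfying $\varphi$ and never visiting $x$. The number $c_y$ is the probability of reaching $x$ along a path whose map sends $y$ to a vector in which $\varphi$ is true. These numbers are nonnegative and do not depend on the row of $x$. The required representation is $(c_0g+\sum_yc_yf_y)/g$. ∎

### B.2 Proofs of Theorems 1 and 6

**Lemma 8.** *Let $P'\approx_\eta P$, and let $J'$ denote values under $P'$. For an automaton objective and a positional $\pi$, we have $J'(\pi)\approx_{2SQ\eta}J(\pi)$. For an LTL objective and a controller $\pi$ with memory $K$, we have $J'(\pi)\approx_{2SK2^{|\varphi|}\eta}J(\pi)$.*

*Proof.* If each variable changes by a factor in $[e^{-\eta},e^\eta]$, a polynomial with nonnegative coefficients and degree at most $D$ changes by a factor in $[e^{-D\eta},e^{D\eta}]$. The first claim follows from Lemma 7, whose polynomials have total degree at most $SQ$.

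For the second claim, $\pi$ induces chains on $SK$ states under $P$ and $P'$, and these chains are related by $\approx_\eta$. Transform one into the other by replacing one row at a time. By Lemma 4, each replacement changes the probability of $\varphi$ by a factor of at most $\exp(2\cdot2^{|\varphi|}\eta)$ in either direction. ∎

For the rest of this appendix, set
$$\zeta=\sqrt{\frac{3\iota}{np_{\min}}},\qquad \eta=3\sqrt{\frac{\iota}{np_{\min}}}.$$
Let $\mathcal E$ be the event that every entry of $\widehat P$ lies between $1-\zeta$ and $1+\zeta$ times the corresponding entry of $P$.

**Lemma 9.** *If $n\ge12\iota/p_{\min}$, then $\Pr[\mathcal E]\ge1-\delta/2$. On $\mathcal E$, we have $\widehat P\approx_\eta P$ and $p_{\min}/2\le\widehat p\le3p_{\min}/2$.*

*Proof.* The assumption gives $\zeta\le1/2$. Zero entries are estimated exactly. By the multiplicative Chernoff bound, each of the at most $S^2A$ nonzero entries fails with probability at most $2e^{-np_{\min}\zeta^2/3}=2e^{-\iota}$. A union bound proves the first claim. The others follow from $\zeta\le1/2$ and the inequality $|\log(1+\xi)|\le1.4|\xi|$ for $|\xi|\le1/2$. ∎

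*Proof of Theorem 1.* Let $\pi^\star$ be an optimal positional controller. On $\mathcal E$, Lemma 8 gives
$$J(\widehat\pi)\ge e^{-2SQ\eta}\widehat J(\widehat\pi)\ge e^{-2SQ\eta}\widehat J(\pi^\star)\ge e^{-4SQ\eta}J^\star.\qquad∎$$

*Proof of Theorem 6.* Put $\widehat\eta=4\sqrt{\iota/(n\widehat p)}$, so that $\widehat L(\pi)=e^{-2SD(\pi)\widehat\eta}\widehat J(\pi)$. On $\mathcal E$, Lemma 9 gives $\eta\le\widehat\eta\le2\eta$. Lemma 8 then shows, for all controllers simultaneously, that
$$J(\pi)\ \ge\ \widehat L(\pi)\ \ge\ e^{-6SD(\pi)\eta}J(\pi).$$
Since $\widehat\pi$ maximizes $\widehat L$, the theorem holds for comparators with memory at most $Q$. A controller $\pi$ with more memory has $D(\pi)>Q=D(\pi^\star)$ and $J(\pi)\le J(\pi^\star)$, so it does not increase the supremum. ∎

### B.3 Proof of Theorem 5(a)

If $J=0$, then $\widehat J=0$ on $\mathcal E$ by Lemma 8. Assume from now on that $J>0$.

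We first linearize a single row. Let $f\ne0$ be a polynomial with nonnegative coefficients and degree at most $D$. Let $u$ have positive coordinates, and let $\widehat u_j=u_j(1+\xi_j)$ with $|\xi_j|\le\zeta\le1/2$. Then
$$\frac{f(\widehat u)}{f(u)}=\sum_\alpha w_\alpha\prod_j(1+\xi_j)^{\alpha_j},$$
where $w$ is a probability distribution on exponent vectors that depends only on $f$ and $u$. Its mean $\bar\alpha_f=\sum_\alpha w_\alpha\alpha$ is nonnegative and has coordinate sum at most $D$.

Jensen's inequality and $\log(1+\xi)\ge\xi-\xi^2$ bound the logarithm of the display from below by $\langle\bar\alpha_f,\xi\rangle-D\zeta^2$. Hoeffding's lemma and $1+\xi\le e^\xi$ bound it from above by $\langle\bar\alpha_f,\xi\rangle+D^2\zeta^2/2$. Hence
$$\Big|\log\frac{f(\widehat u)}{f(u)}-\langle\bar\alpha_f,\xi\rangle\Big|\le D^2\zeta^2.\tag{1}$$

Number the states $1,\dots,S$. Let $J_s$ be the value of the chain whose first $s$ rows are empirical and whose other rows are true.

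Suppose the first $s-1$ empirical rows have the correct supports. Fix them, and fix the rows after $s$ at their true values. By Lemma 7 or Lemma 4, the value is a ratio $f/g$ in row $s$, with $f$ and $g$ as above. Both are nonzero because $J>0$. Taking $u$ to be the true row, define $v_s=\bar\alpha_f-\bar\alpha_g$. If an earlier row has the wrong support, define $v_s=0$.

In either case, $v_s$ depends only on samples from earlier states, and
$$\|v_s\|_\infty\le D,\qquad \Big|\sum_jv_s(j)\Big|\le D,\qquad\|v_s\|_2^2\le2D^2.$$

Let $\xi_s(j)=\widehat P(j\mid s)/P(j\mid s)-1$ on the support of row $s$. On $\mathcal E$, apply (1) to the numerator and denominator of each ratio $J_s/J_{s-1}$ and sum over $s$:
$$\Big|\log\frac{\widehat J}{J}-\sum_s\langle v_s,\xi_s\rangle\Big|\le2SD^2\zeta^2.\tag{2}$$

If $X_{s,1},\dots,X_{s,n}$ are the samples from state $s$, then
$$\langle v_s,\xi_s\rangle=\sum_{i=1}^n\frac1n\Big(\frac{v_s(X_{s,i})}{P(X_{s,i}\mid s)}-\sum_jv_s(j)\Big).$$
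Ordered first by $s$ and then by $i$, these $Sn$ terms are martingale differences. Each has absolute value at most $2D/(np_{\min})$ and conditional variance at most $2D^2/(n^2p_{\min})$.

Put $\gamma=SD^2\iota/(np_{\min})\le1/12$. By Freedman's inequality, the sum of all terms is at most $2\sqrt\gamma+4\gamma/3$ in absolute value, except with probability $2e^{-\iota}\le\delta/2$. The right side of (2) equals $6\gamma$. Therefore, with probability at least $1-\delta$,
$$|\log(\widehat J/J)|\le2\sqrt\gamma+\tfrac{22}3\gamma\le5\sqrt\gamma.\qquad∎$$

## Appendix C: Proofs of the Lower Bounds

### C.1 Proofs of Theorems 2 and 5(b)

**The instances.** Let $\ell$ be the largest odd integer with $3\ell\le S$, and set
$$d=3\ell,\qquad h=\max\Big\{1,\Big\lfloor\frac{Q-1}2\Big\rfloor\Big\},\qquad L=h\ell-\frac{\ell-1}2,\qquad\kappa=\frac{512\varepsilon}L.$$
Then $\ell\ge S/9$, $h\ge Q/4$ and $h\ell/2\le L\le h\ell$. We take $c$ small enough that $\kappa L\le1/4$.

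The states form the cycle $\mathbb Z_d$, with initial state $0$. Any remaining states are absorbing and unreachable. An instance is a vector $b$ that specifies one *right* action $b_i$ for each $i\in\mathbb Z_d$. All other actions are *wrong*. From state $i$, the process moves

- to $i+1$ with probability $p(1+\kappa)$ under the right action, and with probability $p$ under a wrong action;
- to $i-1$ with probability $p(1+\kappa)$;
- to $i$ with the remaining probability, which is at least $3/8$.

Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\text{wrong row}\,\|\,\text{right row})\le p\kappa^2+\tfrac83p^2\kappa^2\le2p\kappa^2.\tag{3}$$

Let $Z_t\in\mathbb Z$ be the net displacement of the walk, so that $s_t=Z_t\bmod d$. Let $\tau$ be the first time that $|Z_t|=L$. The objective is the probability that $Z_\tau=L$.

For $Q\ge3$, the monitor stores the integer nearest to $Z_t/\ell$ and freezes when it reaches $\pm h$, which happens exactly at time $\tau$. This integer changes by at most one per step, and the current state determines it modulo $3$. So $2h+1\le Q$ monitor states suffice. For $Q\le2$, we have $h=1$, and we instead make the states $\pm L$ absorbing and use a trivial monitor.

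Giving reward $1$ after success and $0$ otherwise makes this a mean-payoff objective. Giving priority $0$ after success and $1$ otherwise makes it a parity objective.

Let $B$ be the number of wrong actions taken before $\tau$, and let $n_i$ be the number of visits to state $i$ before $\tau$. Put $M=\lceil2hL/p\rceil$, so that
$$6L^2/p\le dM\le16L^2/p.\tag{4}$$

**Lemma 10.** *In every instance and under every policy $\pi$,*
$$J^\star-J(\pi)=\frac{p\kappa}{2L}\,\mathbb E B\le2\kappa L,\qquad\mathbb E\tau\ge\frac{L^2}{4p},\qquad\sum_i\mathbb E\min\{n_i,M\}\ge\frac{L^2}{8p}.$$

*Proof.* After any history, the next $2L$ moves are all downward with probability at least $p^{2L}$. So $\tau$ has a geometric tail, which justifies optional stopping below.

The drift of $Z_t$ is $0$ under a right action and $-p\kappa$ under a wrong one. Hence $L(2J(\pi)-1)=-p\kappa\,\mathbb EB$. This shows that $J^\star=1/2$ and proves the equality. Applied from any position, the same argument gives $p\kappa\,\mathbb EB\le2L$.

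Fix an integer $z$ with $|z|<L$. The drift of $|Z_t-z|$ is at least $2p$ when $Z_t=z$. Elsewhere it is $0$ under a right action and at least $-p\kappa$ under a wrong one. Thus, from any position and under any policy,
$$2p\,\mathbb E[\text{number of visits to }z]\le2L+p\kappa\,\mathbb EB\le4L.\tag{5}$$
Summing over $z$ gives $\mathbb EB\le\mathbb E\tau\le4L^2/p$, which proves the bound $2\kappa L$.

The drift of $Z_t^2$ is at most $2p(1+\kappa)+2Lp\kappa\le4p$. Since $Z_0=0$ and $Z_\tau^2=L^2$, we obtain $\mathbb E\tau\ge L^2/(4p)$.

At most $h$ integers in $(-L,L)$ are congruent to $i$ modulo $d$. By (5), the expected number of present and future visits to $i$ is therefore at most $M$ after any history. Counting pairs of visits gives $\mathbb En_i^2\le2M\,\mathbb En_i$. Since $\min\{x,M\}\ge x-x^2/(4M)$, it follows that $\mathbb E\min\{n_i,M\}\ge\mathbb En_i/2$. Summing over $i$ and using $\sum_in_i=\tau$ completes the proof. ∎

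*Proof of Theorem 2.* Consider a learner with budget at most $T=c_1dAL^2/(p\varepsilon^2)$, where $c_1$ is a small absolute constant. Draw $b$ uniformly, run the learner, and then run its output policy until time $\tau$. Let $T_i$ be the number of queries at state $i$, and put $T'=512T/d$.

Draw $U$ uniformly from $\{1,\dots,M\}$, independently of everything else. If $T_i\le T'$ and $n_i\ge U$, let $g_i$ be the action taken at the $U$th visit to $i$. Otherwise let $g_i=\bot$. At most $d/512$ states have $T_i>T'$. Lemma 10 and (4) therefore give
$$\sum_i\Pr[g_i\ne\bot]\ \ge\ \frac{L^2}{8pM}-\frac d{512}\ \ge\ \frac{3d}{512}.\tag{6}$$

Fix $i$, and stop the experiment as soon as $g_i$ is determined. In particular, stop before answering a query that would make $T_i>T'$. The stopped experiment draws at most $T'+M$ transitions from state $i$.

Compare it with a null experiment in which $b$ is drawn in the same way, but every action at state $i$ has the wrong row. In the null experiment, $b_i$ is independent of the transcript. The expected number of draws from $(i,b_i)$ is therefore at most $(T'+M)/A$. By (3), the chain rule and Pinsker's inequality, the two joint laws of $b$ and the transcript are at total variation distance at most
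$$\sqrt{\frac{(T'+M)p\kappa^2}A}\ \le\ \sqrt{2^{27}c_1+2^{22}\varepsilon^2}\ \le\ 2^{-10},$$
provided that $c_1$ and $c$ are small enough. (If $i$ was made absorbing, leave its row unchanged, and the distance is zero.)

Let $\psi_i=\mathbf 1\{g_i\notin\{\bot,b_i\}\}-\mathbf 1\{g_i=b_i\}$. Its mean in the null experiment is nonnegative, because $A\ge2$. Its mean in the real experiment is thus at least $-2^{-9}$, and
$$\Pr[g_i\notin\{\bot,b_i\}]=\tfrac12\big(\Pr[g_i\ne\bot]+\mathbb E\psi_i\big)\ge\tfrac12\Pr[g_i\ne\bot]-2^{-10}.$$

Summing over $i$ and using (6) and (4), we find
$$\mathbb EB\ \ge\ M\sum_i\Pr[g_i\notin\{\bot,b_i\}]\ \ge\ \frac{dM}{512}\ \ge\ \frac{6L^2}{512p}.$$
By Lemma 10, the learner's expected suboptimality is at least $3\kappa L/512=3\varepsilon$.

The same lemma bounds the suboptimality of every policy by $1024\varepsilon$. An $(\varepsilon,\delta)$-correct learner with $\delta\le2^{-10}$ would therefore have expected suboptimality at most $2\varepsilon$. So every correct learner has budget greater than $T$. Finally, $dL^2=\Omega(S^3Q^2)$. ∎

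*Proof of Theorem 5(b).* Compare the chain in which every row is right with the chain in which every row is wrong. In the latter, $B=\tau$. By Lemma 10, their values differ by at least $\kappa L/8=64\varepsilon$, so a correct estimator distinguishes them. By (3) and the two-point bound, its budget is at least $\log(1/(4\delta))/(2p\kappa^2)$. This has the claimed order, since $L=\Omega(SQ)$. ∎

### C.2 Proof of Theorem 3

Tagging cells with addresses and checking one address afterwards is a standard device in hardness proofs for LTL, including that of Courcoubetis and Yannakakis (1995). Using separate propositions for the bit positions keeps the formula linear in size, as in Kupferman and Rosenberg (2010). We combine these devices with a race that turns the length of the count into sensitivity to one probability.

**The MDP.** Let $N=2^{2^m}$, and let $\theta$ be a parameter. There are two absorbing states, labelled $\mathsf{win}$ and $\mathsf{lose}$. At the initial state, action $0$ leads to each of them with probability $1/2$. Action $1$ enters a game played in rounds. Each round has four phases.

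1. *Start.* The process is in a state labelled $\mathsf{start}$. A fair coin sets a flag to $\mathsf W$ or $\mathsf L$.
2. *Writing.* The policy writes a sequence of rows, as described below. Each row is preceded by a toss, which succeeds with probability $\theta$ if the flag is $\mathsf W$ and with probability $1/2$ if it is $\mathsf L$. A failure makes the flag void for the rest of the round, but writing continues. If the phase finishes, it does so in a state labelled $\mathsf{end}$.
3. *Audit.* The MDP draws $m$ fair bits, one per step, which form the *audit address*. The $j$th of these states is labelled $z_j$, and also $v$ if its bit is $1$.
4. *Settlement.* If the flag is void, a new round begins. Otherwise the MDP tosses up to $m+2$ fair coins and begins a new round at the first tail. If all are heads, which has probability $\sigma=2^{-m-2}$, it moves to $\mathsf{win}$ when the flag is $\mathsf W$ and to $\mathsf{lose}$ when it is $\mathsf L$.

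In the writing phase, the policy's actions choose binary digits, one per step. A row is a sequence of *cells*. A cell consists of one data digit, of type $0$, followed by $m$ address digits, of types $1,\dots,m$.

The address digits of a cell form a binary number, and so do the data digits of a row. Both are written with the least significant digit first. A row ends after a cell whose address digits are all $1$. The phase ends after a row whose data digits are all $1$.

The MDP attaches a *promise* to each digit. The promise is the opposite of the digit if all earlier digits of the same number are $1$, and equals the digit otherwise. Thus the promises of a $k$-digit number spell that number plus one, modulo $2^k$. The state recording a digit of type $j$ is labelled $t_j$. It is also labelled $v$ if the digit is $1$, and $u$ if the promise is $1$.

A state needs to record only the phase, the flag, a position of order $m$, a digit, a promise and two carry bits. So there are $O(m)$ states. Within the game, actions matter only when they choose digits. Every nonzero transition probability is $1$, $1/2$, $\theta$ or $1-\theta$, and $\theta$ occurs at a single state.

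**The formula.** For a formula $\psi$ that holds only at digits, define
$$\begin{aligned}
\mathsf{next}(\psi,\chi)&=\neg(\psi\vee\mathsf{end})\ \mathsf U\ (\psi\wedge\chi),\\
\mathsf{broken}(\psi)&=\psi\wedge\big[(u\wedge\mathsf X\,\mathsf{next}(\psi,\neg v))\vee(\neg u\wedge\mathsf X\,\mathsf{next}(\psi,v))\big],\\
\mathsf{err}(\psi)&=\mathsf{next}(\psi,v)\vee\big(\neg\mathsf{end}\ \mathsf U\ \mathsf{broken}(\psi)\big).
\end{aligned}$$
Consider the subsequence of a round's digits at which $\psi$ holds. At the start of the round, $\mathsf{err}(\psi)$ says that the first of these digits is $1$, or that one of them differs from the promise of the preceding one. Now set
$$\begin{aligned}
\mathsf{match}&=t_0\wedge\bigwedge_{j=1}^m\Big[\mathsf{next}(t_j,v)\leftrightarrow\big(\neg z_j\ \mathsf U\ (z_j\wedge v)\big)\Big],\\
\mathsf{caught}&=\mathsf{err}(\mathsf{match})\vee\bigvee_{j=1}^m\mathsf{err}(t_j),\\
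\varphi_m&=\neg(\mathsf{start}\wedge\mathsf{caught})\ \mathsf U\ \mathsf{win}.
\end{aligned}$$
In a round whose writing finishes, $\mathsf{match}$ holds exactly at the data digits of cells whose address equals the audit address. The formula $\mathsf{err}(\psi)$ contains a constant number of copies of $\psi$, so $|\varphi_m|=O(m)$.

Call a writing phase *honest* if it has $N$ rows, whose data spell $0,1,\dots,N-1$ in order, and each row has the addresses $0,1,\dots,2^m-1$ in order. This sequence is consistent with the rules for ending rows and phases.

**Lemma 11.** *If the writing phase is honest, $\mathsf{caught}$ is false at the start of the round for every audit address. If it is finite and not honest, $\mathsf{caught}$ is true for at least one audit address.*

*Proof.* An honest phase starts from zero and keeps every promise, which gives the first claim.

Conversely, suppose a finite phase is caught for no audit address. Since every $\mathsf{err}(t_j)$ is false, the first address is $0$ and each later address is its predecessor plus one, modulo $2^m$. Rows end exactly at address $2^m-1$, so each row lists all addresses in order.

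For each audit address, $\mathsf{match}$ therefore selects the same digit position in every row. Since $\mathsf{err}(\mathsf{match})$ is false for all audit addresses, the first row spells $0$ and each later row spells its predecessor plus one. The phase ends at the first row that spells $N-1$, so it is honest. ∎

**Lemma 12.** *Let $\rho=(2\theta)^N$, and suppose $\rho\ge1/3$. After entering the game, the largest probability of satisfying $\varphi_m$ is $\rho/(1+\rho)$. It is attained by always writing honestly.*

*Proof.* Call a round *won* if it is not caught and leads to $\mathsf{win}$. Call it *lost* if its writing never finishes, if it is caught, or if it leads to $\mathsf{lose}$. Call it *neutral* otherwise. The run satisfies $\varphi_m$ exactly when there is a first non-neutral round and that round is won.

Fix a policy and a history up to the start of a round. Let $w^+$ and $w^-$ be the conditional probabilities that this round is won and lost. Let $x$ be the conditional probability that its writing is not honest, including the case that it is infinite.

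Draw the initial flag and an infinite sequence of toss outcomes in advance. Let $E_{\mathsf W}$ be the event that the initial flag is $\mathsf W$ and the first $N$ tosses succeed, and define $E_{\mathsf L}$ likewise. Then $\Pr[E_{\mathsf W}]=\theta^N/2=\rho\Pr[E_{\mathsf L}]$.

The audit and settlement coins are independent of the writing phase. An honest round is won exactly when $E_{\mathsf W}$ occurs and all settlement coins are heads. A dishonest round is won with probability at most $\sigma$. Hence
$$w^+\le\sigma\big(\Pr[E_{\mathsf W}]+x\big).$$

An honest round is lost exactly when $E_{\mathsf L}$ occurs and all settlement coins are heads. By Lemma 11, a dishonest round is lost with probability at least $2^{-m}=4\sigma$. Hence
$$w^-\ge\sigma\big(\Pr[E_{\mathsf L}]-x\big)+4\sigma x=\sigma\big(\Pr[E_{\mathsf L}]+3x\big).$$

Since $3\rho\ge1$, these bounds give $w^+\le\rho w^-$. Multiply by the indicator that all earlier rounds were neutral, take expectations and sum over rounds. This yields $\Pr[\varphi_m]\le\rho(1-\Pr[\varphi_m])$, which is the claimed upper bound.

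Under honest writing, the rounds are independent and $w^+=\rho w^->0$, so the bound is attained. ∎

*Proof of Theorem 3.* Let $\lambda=12\varepsilon\le1$, and consider the two MDPs with $\theta_\pm=\frac12e^{\pm\lambda/N}$. Since $N\ge4$, both parameters lie in $[1/3,2/3]$, and
$$\mathrm{KL}\big(\mathrm{Ber}(\theta_+)\,\|\,\mathrm{Ber}(\theta_-)\big)\le\frac{(\theta_+-\theta_-)^2}{\theta_-(1-\theta_-)}\le\frac92\sinh^2\frac\lambda N\le\frac{5\lambda^2}{N^2}=\frac{720\varepsilon^2}{N^2}.\tag{7}$$

Here $\rho=e^{\pm\lambda}\ge1/3$. By Lemma 12, the game has value $\frac12\pm\frac12\tanh(\lambda/2)$, and $\frac12\tanh(\lambda/2)\ge\lambda/5>2\varepsilon$. Declining the game has value $1/2$.

An $\varepsilon$-optimal policy must therefore enter the game with probability greater than $1/2$ under $\theta_+$, and with probability less than $1/2$ under $\theta_-$. So a correct learner distinguishes the two MDPs. The two-point bound and (7) give the stated budget, since $N^2=2^{2^{m+1}}$.

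Under $\theta_-$, declining is optimal and needs one memory state. Under $\theta_+$, honest writing is optimal. It needs to remember only the current row number and address, which takes $2^mN$ memory states. ∎

### C.3 Proof of Theorem 5(c)

Modify the construction of Appendix C.2 by removing the initial choice, the data digits, the audit and the settlement. Each row is still preceded by a toss, but now consists only of $m$ address digits, which are independent fair bits. Writing ends after a row whose digits are all $1$. The $\mathsf{end}$ state is also labelled with the flag, unless the flag is void, and it leads back to $\mathsf{start}$.

The result is a Markov chain with $O(m)$ states, which we begin at $\mathsf{start}$. Its rounds are independent, identically distributed and almost surely finite. For $F\in\{\mathsf W,\mathsf L\}$, define
$$\mathsf{dec}_F=\mathsf{start}\wedge\neg\bigvee_{j=1}^m\mathsf{err}(t_j)\wedge\big(\neg\mathsf{end}\ \mathsf U\ (\mathsf{end}\wedge F)\big).$$
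The formula is $\varphi=\neg\mathsf{dec}_{\mathsf L}\ \mathsf U\ \mathsf{dec}_{\mathsf W}$, which has length $O(m)$.

Now put $N=2^m\ge4$. As in Lemma 11, all the formulas $\mathsf{err}(t_j)$ are false exactly when the rows spell $0,1,\dots,N-1$. This event has probability $2^{-mN}$ and is independent of the initial flag and the toss outcomes. Hence, at the start of a round,
$$\Pr[\mathsf{dec}_{\mathsf W}]=\tfrac12\,2^{-mN}\theta^N,\qquad\Pr[\mathsf{dec}_{\mathsf L}]=\tfrac12\,2^{-mN}2^{-N}.$$

It follows that $J=\rho/(1+\rho)$ with $\rho=(2\theta)^N$. For $\theta_\pm=\frac12e^{\pm12\varepsilon/N}$, the two values differ by more than $4\varepsilon$, so a correct estimator distinguishes the chains. Inequality (7) holds for this $N$ as well, and the two-point bound gives the claim with $N^2=4^m$. ∎
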